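\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cmax}{C_{max}}
\newcommand{\swc}{\sum w_jC_j}
\newcommand{\cog}{G=\textit{cograph}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tp}{top}

\begin{document}
\title{Scheduling with Cograph Incompatibilities:\\ A Constant Ratio for Makespan on Identical Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scheduling in which jobs adjacent in an incompatibility graph may not share a machine. On identical machines, makespan has approximation schemes when this graph is complete multipartite and when it is a disjoint union of cliques. Nesting these two patterns to an arbitrary depth gives the cographs. For cographs the problem has been known to be NP-hard since the 1990s, but to our knowledge no constant approximation ratio was known.

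We give a $\frac92$-approximation algorithm for cographs, for arbitrary processing times and any number of identical machines. It extends, with ratio $\frac92+\epsilon$, to every monotone symmetric norm of the loads. In contrast, total weighted completion time cannot be approximated on cographs within any constant, unless $\mathsf{P}=\mathsf{NP}$.

These were the missing cases of a classification. Assuming $\mathsf{P}\ne\mathsf{NP}$, we determine for every graph $H$ which of the two criteria has a constant ratio on identical machines with $H$-free incompatibility graphs. Makespan has one exactly when $H$-free graphs can be colored in polynomial time. We also give quasi-polynomial approximation schemes for makespan on cographs, for identical machines and for uniform machines with unit jobs.
\end{abstract}

\begin{IEEEkeywords}
job scheduling, incompatibility graph, cographs, makespan, total weighted completion time, approximation algorithms
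\end{IEEEkeywords}

\section{Introduction}

\subsection{An example application}

An auditing firm has to divide a list of reviews among equally efficient auditors. Its clients operate in several sectors. An auditor may work in many sectors, but within one sector may see the books of only one of the competing holdings. A holding has a number of divisions, and one person may review all of them. Inside a division there may again be rival subsidiaries, each with its own departments, and so on.

The firm may want to finish the last review early, or to keep the weighted waiting time of its clients low. In both cases the reviews are jobs and the auditors are machines. The pairs of reviews that cannot go to one person form a graph in which levels without conflicts alternate with levels of complete conflict. Such graphs are exactly the cographs.

\subsection{Notation and description of the problems}

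An instance consists of a set $J$ of $n$ jobs, machines $1,\ldots,m$, and an incompatibility graph $G=(J,E)$. Job $j$ has a processing requirement $p_j$ and a weight $w_j$, both positive integers. The \emph{size} of $U\subseteq J$ is $p(U)=\sum_{j\in U}p_j$. A \emph{schedule} assigns the jobs to the machines so that each machine gets an independent set of $G$. The size of this set is the \emph{load} $L_i$ of machine $i$. Approximation algorithms are required to work on every instance that has a schedule.

We use the three-field notation, with $P$ for identical and $Q$ for uniform machines. The number of machines is part of the input. On identical machines $\cmax=\max_i L_i$. For the criterion $\swc$ each machine orders its jobs by Smith's rule \cite{smith}, so a machine with job set $A$ contributes
\begin{equation}\label{eq:smith}
\sum_{j\in A}w_jp_j+\sum_{\{j,l\}\subseteq A}c_{jl},\qquad\text{where } c_{jl}=\min\{w_jp_l,\,w_lp_j\}.
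\end{equation}

For a nonnegative vector $x$, let $\tp_k(x)$ be the sum of its $k$ largest entries. We write $x\preceq x'$ if $\tp_k(x)\le\tp_k(x')$ for all $k$. In that case $f(x)\le f(x')$ for every monotone symmetric norm $f$ \cite{moa}. We put $(a)^+=\max\{a,0\}$.

The \emph{join} of two graphs is their disjoint union together with all edges between them. A \emph{cograph} is a graph built from single vertices by disjoint unions and joins. A graph is \emph{$H$-free} if it has no induced copy of $H$. Cographs are the $P_4$-free graphs, where $P_r$ is the path on $r$ vertices.

\subsection{An overview of previous work}

Scheduling with incompatible jobs goes back to Bodlaender, Jansen and Woeginger \cite{bjw}. They gave algorithms for $k$-colorable graphs, with ratios depending on $k$ and $m$, and showed that $2$ is the best ratio for bipartite graphs unless $\mathsf{P}=\mathsf{NP}$. Bodlaender and Jansen \cite{bj} proved that $P|\cog,p_j=1|\cmax$ is NP-hard.

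Two subclasses of cographs have since been studied in depth. The first consists of the complete multipartite graphs, that is, joins of edgeless graphs. For these a PTAS for makespan on identical machines follows from \cite{bjw}. Pikies, Turowski and Kubale \cite{ptk} solved $\sum C_j$ on identical machines exactly and gave a PTAS for makespan on uniform machines with unit jobs. They also ruled out constant ratios on unrelated machines, already for two parts.

The second subclass consists of the disjoint unions of cliques, also called bags. For makespan on identical machines, Das and Wiese \cite{dw} gave a PTAS and Grage, Jansen and Klein \cite{gjk} gave an EPTAS. Total completion time was studied in \cite{jlmp}. Furma\'nczyk et al.\ \cite{fpst} extended this line to block graphs, with a $2$-approximation for makespan.

Algorithms for bin packing with conflicts \cite{jo} do apply to general cographs, but they use additional machines. The closest work with a fixed supply of machines is by Bhaskar et al.\ \cite{bhaskar}. They give an $O(\log m)$-approximation for finding $m$ arc-disjoint paths in a series-parallel network with the longest one as short as possible. When every job lies in a clique of size $m$, our problem is the special case of theirs in which all arcs must be used. In general the two problems differ: no job may be left out, and spare machines have to be divided between the sides of each join.

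Our main result is a $\frac92$-approximation algorithm for $P|\cog|\cmax$. It follows from a stronger statement about the whole vector of loads (Theorem~\ref{thm:main}). The algorithm rounds a linear program in which every job owns a share of a machine. A real machine is opened only for a set of jobs that together own well over one machine, and the surplus pays for all later rounding errors. This is why the ratio does not depend on the depth of nesting.

Next we prove that $P|\cog|\swc$ has no constant ratio unless $\mathsf{P}=\mathsf{NP}$ (Theorem~\ref{thm:hard}). With known results, these two theorems classify both criteria on identical machines for all $H$-free classes (Theorem~\ref{thm:class}). We end with quasi-polynomial approximation schemes for makespan, for identical machines and for uniform machines with unit jobs (Theorem~\ref{thm:qptas}).

We do not settle whether $P|\cog|\cmax$ has a PTAS. We also leave open whether $Q|\cog|\cmax$ and $P|\cog|\sum C_j$ have constant ratios in polynomial time.

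\section{Identical machines: makespan and other norms}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:main}
There is a polynomial time algorithm which, given an instance with identical machines and a cograph $G$, and rationals $u_1\ge\ldots\ge u_m\ge0$, either correctly reports that no schedule has loads $L\preceq u$, or returns a schedule with loads $L\preceq\frac92u$.
\end{theorem}

The usual lower bounds, the longest job and the average load, are too weak for this purpose.

\begin{example}
Let $G_0$ be a single job. Let $G_h$ be the disjoint union of $K_{2^h}$ and of the join of $K_{2^{h-1}}$ with $G_{h-1}$. Take unit jobs and $m=2^h$. There are fewer than $3m$ jobs. However, $G_{h-1}$ is confined to $2^{h-1}$ machines, and each of them also gets a job of $K_{2^h}$. By induction some machine has load at least $h+1$.
\end{example}

\subsection{Basic definitions}

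A cograph is described by a binary \emph{cotree}, which can be found in linear time \cite{cps}. Its leaves are the jobs and its root is denoted by $\rho$. Let $J_v$ be the set of leaves below a node $v$. An inner node with children $a,b$ is either a \emph{union node}, with no edges between $J_a$ and $J_b$, or a \emph{join node}, with all such edges.

A \emph{route} is a subtree that contains the root, both children of each of its union nodes, and exactly one child of each of its join nodes. Every independent set lies on a route: at a join node it meets at most one of $J_a,J_b$, and we continue to that side.

\subsection{The linear program}

Think of a job $j$ on machine $i$ as owning the \emph{share} $\mu_j=p_j/L_i$ of this machine. The share follows the route of the machine and processes a fraction $\mu_j$ of every job on it. In total it therefore does exactly $p_j$ work.

The program has nonnegative variables $\mu_j$, $y^j_v$ and $z^j_l$, for jobs $j,l$ and nodes $v$. Here $y^j_v$ is the amount of the share of $j$ that visits $v$, and $z^j_l$ is the fraction of $l$ that this share processes. The conditions are:
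\begin{align}
&y^j_a=y^j_b=y^j_v && \text{for all $j$ and union nodes $v$ with children $a,b$,}\label{lp:union}\\
&y^j_a+y^j_b=y^j_v && \text{for all $j$ and join nodes $v$ with children $a,b$,}\label{lp:join}\\
&y^j_\rho=y^j_j=\mu_j\le1 && \text{for all $j$,}\label{lp:own}\\
&\textstyle\sum_j\mu_j\le m, \label{lp:total}\\
&z^j_l\le y^j_l,\quad \textstyle\sum_{j'} z^{j'}_l=1 && \text{for all $j,l$,}\label{lp:cover}\\
&\textstyle\sum_l p_lz^j_l\le p_j && \text{for all $j$,}\label{lp:work}\\
&\textstyle\sum_j(p_j-u_k\mu_j)^+\le\sum_i(u_i-u_k)^+ && \text{for $k=1,\ldots,m$.}\label{lp:top}
\end{align}
Condition \eqref{lp:top} becomes linear after adding one variable for each positive part. This way of expressing $\tp_k$ is taken from \cite{ot,cs}.

\begin{lemma}\label{lem:feasible}
If some schedule has loads $L\preceq u$, then the program is feasible.
\end{lemma}
\begin{proof}
For each nonempty machine fix a route containing its jobs. For a job $j$ on machine $i$ put $\mu_j=p_j/L_i$. Let $y^j_v=\mu_j$ for the nodes $v$ on the route of $i$, let $z^j_l=\mu_j$ for the jobs $l$ on $i$, and set the other variables to zero.

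The shares on a nonempty machine add up to $1$, and $\sum_lp_lz^j_l=\mu_jL_i=p_j$. Hence \eqref{lp:union}--\eqref{lp:work} hold. For any $\tau\ge0$,
\[
\sum_j(p_j-\tau\mu_j)^+=\sum_i(L_i-\tau)^+=\max_{0\le k\le m}\big(\tp_k(L)-k\tau\big)
\le\max_{0\le k\le m}\big(\tp_k(u)-k\tau\big)=\sum_i(u_i-\tau)^+,
\]
which gives \eqref{lp:top}.
\end{proof}

From now on fix any feasible solution. For $U\subseteq J$ put
\[
\mu(U)=\sum_{j\in U}\mu_j,\qquad y_v(U)=\sum_{j\in U}y^j_v,\qquad \lambda_v(U)=\sum_{j\in U}\sum_{l\in J_v}p_lz^j_l .
\]
Thus $\lambda_v(U)$ is the work done below $v$ by the shares of $U$. If $v$ has children $a,b$, then $\lambda_v=\lambda_a+\lambda_b$. We use two more facts.
\begin{itemize}
\item[(F1)] If $Q\subseteq J_v$, then $y_v(Q)=\mu(Q)$. Indeed, $y^j$ does not increase along the path from $\rho$ to $j$, and by \eqref{lp:own} it equals $\mu_j$ at both ends.
\item[(F2)] If $J_{b_1},\ldots,J_{b_s}$ are disjoint, then $\lambda_{b_1}(Q)+\ldots+\lambda_{b_s}(Q)\le p(Q)$ for all $Q\subseteq J$. This follows from \eqref{lp:work}.
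\end{itemize}

\subsection{The rounding procedure}

Algorithm~\ref{alg:round} goes up the cotree. At a node $v$ it keeps a partition of $J_v$ into nonempty independent sets of two kinds. Some are the job sets of machines that have already been \emph{opened}. The others are called \emph{piles}. A machine is opened for a single pile, which is called its \emph{core}, and it may collect more piles later.

\begin{algorithm}[ht]
\caption{Rounding a feasible solution of \eqref{lp:union}--\eqref{lp:top}.}
\label{alg:round}
\begin{algorithmic}[1]
\For{each node $v$, children before parents}
  \If{$v$ is a leaf $j$}
    \State Create the pile $\{j\}$.
  \ElsIf{$v$ is a join node with children $a,b$}
    \State Keep all machines and piles of $a$ and of $b$.
  \Else \Comment{$v$ is a union node with children $a,b$}
    \For{each machine of $a$, with core $Q$}\label{line:take}
      \State Move to it a largest pile of $b$ among those of size at most $\frac{\lambda_b(Q)}{\mu(Q)-1}$, if there is one.
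    \EndFor
    \State Do the same with $a$ and $b$ exchanged, and keep all machines of $a$ and of $b$.\label{line:sym}
    \State Sort the remaining piles of $a$, and those of $b$, by nonincreasing size.
    \State Merge the $i$-th pile of $a$ with the $i$-th pile of $b$ for all $i$; keep unmatched piles.\label{line:merge}
    \State Turn every pile $Q$ with $\mu(Q)>\frac32$ into a new machine with core $Q$.\label{line:open}
  \EndIf
\EndFor
\State Put each pile left at the root on a machine of its own.\label{line:root}
\end{algorithmic}
\end{algorithm}

Sets are combined only at union nodes, one from each side, so they remain independent. After a node is processed, each of its piles $Q$ has $\mu(Q)\le\frac32$. Hence every core satisfies
\begin{equation}\label{eq:core}
\tfrac32<\mu(Q)\le3 .
\end{equation}

Merging the largest piles with each other is the familiar way to obtain Greene--Kleitman colorings \cite{gk} of a cograph. It is useful here because it leaves the small piles as small as possible for machines that will need them higher in the tree. The main task is to show that at most $m$ machines are used.

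\subsection{Good families of piles}

Let $\cP$ be a family of piles with sizes $q_1\ge q_2\ge\ldots$, padded with zeros. For real $t\ge0$ define
\[
R_\cP(t)=\int_t^\infty q_{\lceil s\rceil}\,ds
=\min\Big\{\sum_i(1-x_i)q_i:\ 0\le x_i\le1,\ \sum_ix_i\le t\Big\}.
\]
This is the size that remains after the $t$ largest piles are removed, where the last one may be removed fractionally.

A family $\cK$ of disjoint subsets of $J$ is \emph{admissible} at $v$ if $y_v(Q)=\mu(Q)>1$ for all $Q\in\cK$. A set $U\subseteq J$ \emph{avoids} $\cK$ if it is disjoint from every member of $\cK$. For an admissible $\cK$, we call $\cP$ \emph{$(v,\cK)$-good} if
\begin{equation}\label{eq:good}
R_\cP\big(y_v(J\setminus U)-|\cK|\big)\le\lambda_v(U)\qquad\text{for every $U$ that avoids $\cK$.}
\end{equation}
The argument of $R_\cP$ is nonnegative, because $J\setminus U$ contains all members of $\cK$.

In words, let the shares outside $U$, less one unit for each opened machine, carry away the largest piles. Then the rest is at most what the shares of $U$ process in the fractional solution. The next lemma shows that this property survives both ways in which a machine takes a pile.

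\begin{lemma}\label{lem:take}
Let $\cP$ be $(v,\cK)$-good. Let $Q$ avoid $\cK$ and satisfy $y_v(Q)=\mu(Q)>1$. Obtain $\cP'$ from $\cP$ by deleting either
\begin{itemize}
\item[(i)] a largest pile among those of size at most $\theta=\lambda_v(Q)/(\mu(Q)-1)$, or nothing if there is no such pile; or
\item[(ii)] any pile of size at least $\lambda_v(Q)$.
\end{itemize}
Then $\cP'$ is $(v,\cK\cup\{Q\})$-good.
\end{lemma}
\begin{proof}
The family $\cK\cup\{Q\}$ is admissible at $v$. Fix $U$ that avoids it. Put $\mu=\mu(Q)$ and $t=y_v(J\setminus U)-|\cK|-1$. We have to show that $R_{\cP'}(t)\le\lambda_v(U)$.

Both $U$ and $U\cup Q$ avoid $\cK$. Applying \eqref{eq:good} to them gives $t+1-\mu\ge0$ and
\begin{equation}\label{eq:two}
R_\cP(t+1)\le\lambda_v(U),\qquad R_\cP(t+1-\mu)\le\lambda_v(U)+\lambda_v(Q).
\end{equation}
Let the deleted entry of the sorted sequence be $q_{g+1}$. In case (i) we take $g$ to be the number of piles larger than $\theta$; if nothing is deleted, then $q_{g+1}$ is one of the padding zeros.

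If $t\ge g$, then $R_{\cP'}(t)=R_\cP(t+1)$, and the first inequality in \eqref{eq:two} suffices. If $t<g$, then
\[
R_{\cP'}(t)=R_\cP(t)-q_{g+1}=R_\cP(t+1-\mu)-\int_{t+1-\mu}^{t}q_{\lceil s\rceil}\,ds-q_{g+1}.
\]
In case (i) the integrand exceeds $\theta$, so the integral is at least $(\mu-1)\theta=\lambda_v(Q)$. In case (ii) we have $q_{g+1}\ge\lambda_v(Q)$. In both cases the second inequality in \eqref{eq:two} gives $R_{\cP'}(t)\le\lambda_v(U)$.
\end{proof}

Let $\cP_v$ and $\cK_v$ be the families of piles and of cores after node $v$ has been processed. By (F1) and \eqref{eq:core}, $\cK_v$ is admissible at $v$.

\begin{lemma}\label{lem:inv}
For every node $v$ the family $\cP_v$ is $(v,\cK_v)$-good.
\end{lemma}
\begin{proof}
We use induction on the cotree.

\emph{Case I: $v$ is a leaf $l$.} There are no cores. Given $U$, let $\zeta=\sum_{j\in U}z^j_l$. By \eqref{lp:cover} we have $y_l(J\setminus U)\ge1-\zeta$. Since $R_{\cP_l}(t)=p_l(1-t)^+$, the left side of \eqref{eq:good} is at most $p_l\zeta=\lambda_l(U)$.

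\emph{Case II: $v$ is a join node with children $a,b$.} Let $U$ avoid $\cK_v=\cK_a\cup\cK_b$. Put $t_a=y_a(J\setminus U)-|\cK_a|$ and define $t_b$ in the same way. By \eqref{lp:join}, $t_a+t_b=y_v(J\setminus U)-|\cK_v|$. The formula for $R$ as a minimum gives
\[
R_{\cP_v}(t_a+t_b)\le R_{\cP_a}(t_a)+R_{\cP_b}(t_b)\le\lambda_a(U)+\lambda_b(U)=\lambda_v(U).
\]

\emph{Case III: $v$ is a union node with children $a,b$.} By \eqref{lp:union}, $y_a=y_b=y_v$. Let $\cK=\cK_a\cup\cK_b$. Each $Q\in\cK_a$ has $y_b(Q)=y_a(Q)=\mu(Q)>1$, so Lemma~\ref{lem:take}(i) applies at the node $b$ to each iteration of the loop in line~\ref{line:take}. Hence the family $\cP'_b$ of the remaining piles of $b$ is $(b,\cK)$-good. Likewise, after line~\ref{line:sym} the family $\cP'_a$ of the remaining piles of $a$ is $(a,\cK)$-good.

Line~\ref{line:merge} adds two nonincreasing sequences term by term. The merged family $\cP$ therefore satisfies $R_\cP=R_{\cP'_a}+R_{\cP'_b}$. The argument in \eqref{eq:good} is the same for $a$, $b$ and $v$, so $\cP$ is $(v,\cK)$-good.

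Finally, consider a pile $Q$ that becomes a core in line~\ref{line:open}. It is disjoint from all earlier cores. It has $y_v(Q)=\mu(Q)>1$ by (F1), and its size $p(Q)$ is at least $\lambda_v(Q)$ by (F2). So Lemma~\ref{lem:take}(ii) applies to each such pile in turn.
\end{proof}

\subsection{The approximation guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Solve the linear program. If it is infeasible, then by Lemma~\ref{lem:feasible} no schedule has $L\preceq u$. Otherwise run Algorithm~\ref{alg:round}. Both steps take polynomial time.

Apply Lemma~\ref{lem:inv} at the root with $U=\emptyset$. It gives $R_{\cP_\rho}(\mu(J)-|\cK_\rho|)=0$. All piles have positive size, so $|\cP_\rho|\le\mu(J)-|\cK_\rho|$. By \eqref{lp:total} at most $m$ machines are used.

Consider a machine $i$ opened in line~\ref{line:open} at a node $v$, with core $Q_i$. At each proper ancestor of $v$ it takes at most one pile, from the child that does not contain $v$. These children have disjoint job sets. By (F2) the piles taken have total size at most $p(Q_i)/(\mu(Q_i)-1)$. Hence
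\[
L_i\le\beta_i\,p(Q_i),\qquad\text{where }\beta_i=\frac{\mu(Q_i)}{\mu(Q_i)-1}.
\]
The function $x^2/(x-1)$ is convex for $x>1$ and equals $\frac92$ at $x=\frac32$ and at $x=3$. Therefore \eqref{eq:core} yields
\[
\beta_i\le3\qquad\text{and}\qquad\beta_i\,\mu(Q_i)\le\tfrac92 .
\]
For a machine filled in line~\ref{line:root}, or an idle one, let $Q_i$ be its job set and let $\beta_i=1$. The same three inequalities hold for it.

Fix $k$. Since $p_j\le u_k\mu_j+(p_j-u_k\mu_j)^+$, every machine satisfies
\[
L_i\le\tfrac92u_k+3\sum_{j\in Q_i}(p_j-u_k\mu_j)^+ .
\]
The sets $Q_i$ are disjoint. Summing over the $k$ most loaded machines and using \eqref{lp:top}, we obtain
\[
\tp_k(L)\le\tfrac92ku_k+3\sum_i(u_i-u_k)^+\le\tfrac92\tp_k(u).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:cmax}
There is a $\frac92$-approximation algorithm for $P|\cog|\cmax$.
\end{corollary}
\begin{proof}
For $u=(T,\ldots,T)$, the relation $L\preceq u$ means $\cmax\le T$, and \eqref{lp:top} reads $\mu_j\ge p_j/T$. Find by binary search the least positive integer $T\le p(J)$ for which the program is feasible. It is at most the optimum, and Theorem~\ref{thm:main} gives makespan at most $\frac92T$.
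\end{proof}

For other norms we guess the optimal loads approximately, as in \cite{cs}.

\begin{corollary}\label{cor:norm}
Fix $\epsilon>0$. On identical machines with a cograph $G$, any monotone symmetric norm $f(L)$, given by a value oracle, can be minimized within a factor $\frac92+\epsilon$ in polynomial time.
\end{corollary}
\begin{proof}
Fix a small rational $\delta>0$. The \emph{breakpoints} are the integers $\lceil(1+\delta)^s\rceil\le m$, and the \emph{allowed values} are the numbers $p(J)(1+\delta)^{-s}\ge\delta p(J)/m^2$, for $s=0,1,\ldots$ There are $O(\delta^{-1}\log(m/\delta))$ of each. Hence only polynomially many nonincreasing vectors $u$ take allowed values and start a new value only at a breakpoint. Apply Theorem~\ref{thm:main} to all of them and return the best schedule.

Let $L^*_1\ge\ldots\ge L^*_m$ be optimal loads, and let $b(i)$ be the last breakpoint not exceeding $i$. Then $b(i)\ge i/(1+\delta)$. One of the guesses has $u_i$ equal to the least allowed value that is at least $L^*_{b(i)}$. It satisfies $L^*\preceq u$ and $u_i\le(1+\delta)(L^*_{b(i)}+\delta p(J)/m^2)$. Moreover,
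\[
\sum_{i\le k}L^*_{b(i)}\le\int_0^kL^*_{\lceil x/(1+\delta)\rceil}\,dx\le(1+\delta)\tp_k(L^*)
\qquad\text{and}\qquad \frac{k\,p(J)}{m^2}\le L^*_1 .
\]
So $u\preceq(1+\delta)(1+2\delta)L^*$, and the claim follows for small enough $\delta$.
\end{proof}

\begin{corollary}
$P|\cog,p_j=1|\sum C_j$ has a $(\frac{81}{4}+\epsilon)$-approximation algorithm for each fixed $\epsilon>0$, and $P|\cog|\sum C_j$ has an $O(\log n)$-approximation algorithm.
\end{corollary}
\begin{proof}
For unit jobs $\sum C_j=\frac12(\|L\|_2^2+n)$, so Corollary~\ref{cor:norm} applies. In general, a machine with jobs $p_1\ge\ldots\ge p_r$ contributes $X=\sum_s sp_s$. By expanding the square and by the Cauchy--Schwarz inequality,
\[
X\le\Big(\sum_s\sqrt{p_s}\Big)^2\le(1+\ln n)X .
\]
It suffices to minimize $\|L\|_2$ for the sizes $\lceil\sqrt{p_j}\rceil\le2\sqrt{p_j}$.
\end{proof}

\section{Identical machines: total weighted completion time}

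Jobs with very different ratios $w_j/p_j$ hardly affect each other, an effect used for algorithms in \cite{sw}. We use it to give each machine many separate loads. A cograph can then amplify a small gap by recursion, in the spirit of the construction in \cite{dg}.

\begin{theorem}\label{thm:hard}
Unless $\mathsf{P}=\mathsf{NP}$, there is no polynomial time algorithm with a constant approximation ratio for $P|\cog|\swc$.
\end{theorem}

We rely on the following theorem of Khot \cite{khot}, in the form stated in \cite{ms}. For every sufficiently large $K$ there is a $\Delta$ such that it is NP-hard to decide whether an $N$-vertex graph $F$ of maximum degree at most $\Delta$ is $K$-colorable or has no independent set of size $NK^{-(\log K)/25}$.

Fix an integer $r\ge1$ and choose $K$ so large that in the second case $\alpha(F)\le N/(8rK)$, where $\alpha$ is the independence number. The numbers $r$, $K$ and $\Delta$ are constants.

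Extend every edge of $F$, and every single vertex of $F$, to a set of $K$ elements by adding new elements used nowhere else. Call these sets \emph{groups} and let $\cG$ be their family. Then $|\cG|\le(\Delta+1)N$. If $F$ is $K$-colorable, the elements can be colored so that each group contains all $K$ colors.

We define cographs $\Gamma_s$, to be scheduled on $K^s$ machines. Each job either is a \emph{dummy} or has a \emph{type} from a set $D_s$. The graph $\Gamma_0$ is one job, of the only type in $D_0$. Let $D_{s+1}=\cG\times D_s$. The graph $\Gamma_{s+1}$ is the disjoint union, over all elements $a$, of graphs built as follows.
\begin{enumerate}
\item Take a copy of $\Gamma_s$.
\item Replace each job of type $t$ by pairwise nonadjacent twins, one of type $(g,t)$ for each group $g$ containing $a$.
\item Join the result with a clique of $K^{s+1}-K^s$ new dummies.
\end{enumerate}
By induction, $\Gamma_s$ is a $K^s$-colorable cograph, each of its jobs lies in a clique of size $K^s$, and each type has exactly $K^s$ jobs. For constant $s$ its size is polynomial in $N$.

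For a schedule of $\Gamma_s$ on $K^s$ machines, let $n_{it}$ be the number of jobs of type $t$ on machine $i$, and let
\[
\Psi=\frac{1}{K^s|D_s|}\sum_{i,t}n_{it}^2 .
\]
Let $\psi_s$ be the minimum of $\Psi$ over all such schedules. In particular $\psi_0=1$.

\begin{lemma}\label{lem:gap}
If $F$ is $K$-colorable, then each $\Gamma_s$ has a schedule with all $n_{it}=1$. If $\alpha(F)\le N/(8rK)$, then $\psi_h>r$ for $h=4r^2K(\Delta+1)$.
\end{lemma}
\begin{proof}
For the first claim, split the $K^{s+1}$ machines into $K$ blocks of equal size, one for each color. Schedule the copy of $a$ on the block of the color of $a$, by induction and with twins kept together. Put its new dummies on the other blocks. Each group has one element of each color, so every machine gets exactly one job of each type.

For the second claim, take any schedule of $\Gamma_{s+1}$. The copy of $a$ is confined to the $K^s$ machines not used by its new dummies. Twins are adjacent to a common clique of size $K^s-1$ inside the copy, so they share a machine. Thus the copy induces a schedule of $\Gamma_s$. Denote its value by $\Psi^a\ge\psi_s$ and its counts by $n^a_{it}$, with $n^a_{it}=0$ on the other machines. Then
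\[
n_{i,(g,t)}=\sum_{a\in g}n^a_{it}.
\]

For each of the $K^{s+1}|D_s|$ pairs $(i,t)$, let $S_{it}=\{a\in V(F):n^a_{it}\ge1\}$. Let $\bar e$ be the average, over these pairs, of the number of edges of $F$ inside $S_{it}$. Expand the squares in $\Psi$, and of the mixed terms keep only those that come from edges of $F$. Each vertex of $F$ is in some group, so
\begin{equation}\label{eq:psi}
\Psi\ \ge\ \frac{1}{K|\cG|}\sum_{g\in\cG}\sum_{a\in g}\Psi^a+\frac{2\bar e}{|\cG|}
\ \ge\ \psi_s+\frac{1}{K|\cG|}\sum_{a\in V(F)}(\Psi^a-\psi_s)+\frac{2\bar e}{|\cG|}.
\end{equation}
In particular $\psi_{s+1}\ge\psi_s$. Suppose now that $\psi_s\le r$, and put $\gamma=1/(4rK(\Delta+1))$.

If at least $N/2$ vertices of $F$ have $\Psi^a>2r$, then the middle term on the right of \eqref{eq:psi} is at least $r/(2K(\Delta+1))\ge\gamma$.

Otherwise at least $N/2$ vertices have $\Psi^a\le2r$. Since $\sum_{i,t}n^a_{it}=K^s|D_s|$, the Cauchy--Schwarz inequality shows that $n^a_{it}\ge1$ for at least $K^s|D_s|/\Psi^a$ pairs $(i,t)$. Hence the average size of $S_{it}$ is at least $N/(4rK)$. Any set $S$ spans at least $|S|-\alpha(F)$ edges. So $\bar e\ge N/(8rK)$, and the last term of \eqref{eq:psi} is at least $\gamma$.

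Thus $\psi_{s+1}\ge\psi_s+\gamma$ as long as $\psi_s\le r$. Since $h\gamma=r$ and $\psi_0=1$, we get $\psi_h>r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $G=\Gamma_h$ and $m=K^h$. Number the types $1,\ldots,d$. Put $B=n^2$ and $Z=B^d$. A job of type $t$ gets $p_j=B^t$ and $w_j=B^{d-t}$, and a dummy gets $p_j=w_j=1$. These numbers have polynomially many bits.

In \eqref{eq:smith}, a job with a type contributes $Z$, and so does a pair of jobs of the same type. Every other term is at most $Z/B$, and there are at most $n^2$ terms. So every schedule satisfies
\[
0\le\swc-Z\sum_{i,t}\frac{n_{it}(n_{it}+1)}{2}\le Z .
\]
By Lemma~\ref{lem:gap}, the optimum is at most $Z(md+1)\le2Zmd$ if $F$ is $K$-colorable. It exceeds $Zmdr/2$ if $\alpha(F)\le N/(8rK)$. An $\frac r4$-approximation algorithm would distinguish the two cases, and $r$ was arbitrary.
\end{proof}

\section{Identical machines: one forbidden induced subgraph}

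Let $P_3+K_1$ be the disjoint union of a path on three vertices and a single vertex. Kr\'al', Kratochv\'il, Tuza and Woeginger \cite{kktw} proved that coloring $H$-free graphs is polynomial if $H$ is an induced subgraph of $P_4$ or of $P_3+K_1$, and NP-complete otherwise. Every proper induced subgraph of $P_4$ is an induced subgraph of $P_3+K_1$, so there are three cases. Complete multipartite graphs ($H=K_2+K_1$) and bags ($H=P_3$) both belong to the first.

\begin{theorem}\label{thm:class}
Fix a graph $H$ and consider identical machines with $H$-free incompatibility graphs.
\begin{itemize}
\item[(i)] If $H$ is an induced subgraph of $P_3+K_1$, then $\cmax$ has an EPTAS and $\swc$ has a $\frac32$-approximation algorithm.
\item[(ii)] If $H=P_4$, then $\cmax$ has a $\frac92$-approximation algorithm, and $\swc$ has no constant ratio unless $\mathsf{P}=\mathsf{NP}$.
\item[(iii)] For every other $H$ it is NP-complete to decide whether a schedule exists.
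\end{itemize}
\end{theorem}
\begin{proof}
Part (ii) is Corollary~\ref{cor:cmax} with Theorem~\ref{thm:hard}. Part (iii) follows from \cite{kktw}, since a schedule is a proper $m$-coloring.

In part (i) the complement of $G$ has no induced paw, that is, no triangle with a pendant edge. Olariu \cite{olariu} showed that each component of such a graph is triangle-free or complete multipartite. So $G$ is a join of graphs, each of which has independence number at most $2$ or is a disjoint union of cliques. No machine serves two of these graphs. It is therefore enough to handle each of them on $k$ machines, for every $k\le m$, and then to divide the machines among them by dynamic programming. For the graph under consideration let $W=\sum_jw_jp_j$, which is a lower bound on $\swc$.

Suppose that the independence number is at most $2$. A schedule is then given by a matching of compatible jobs. The optimal makespan is found by computing, for each threshold $T\ge\max_jp_j$ in a binary search, a maximum matching among the compatible pairs of size at most $T$. As $c_{jl}\le\frac12(w_jp_j+w_lp_l)$, every schedule has $\swc\le\frac32W$.

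Suppose that the graph is a disjoint union of cliques, each of size at most $k$. For $\cmax$ we use the EPTAS of \cite{gjk}. For $\swc$ we place the cliques one by one, each by a minimum cost assignment of its jobs to distinct machines. This assignment is no worse than a uniformly random one. By \eqref{eq:smith} the total cost is therefore at most $W+\frac1k\sum_{\{j,l\}}c_{jl}$. By the bound of Eastman, Even and Isaacs \cite{eei}, every schedule on $k$ machines costs at least $\frac{k+1}{2k}W+\frac1k\sum_{\{j,l\}}c_{jl}$. The difference is less than $\frac12W$.
\end{proof}

\section{Uniform machines}

Theorem~\ref{thm:main} bounds only sums of the largest loads, which is not enough when some machines are slow. In quasi-polynomial time, however, the unit job scheme of \cite{ptk} has a counterpart for all cographs. The proof rounds sums along a shallow decomposition, a technique used for graph widths by Lampis \cite{lampis}.

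\begin{theorem}\label{thm:qptas}
For each fixed $\epsilon\in(0,1]$, the problems $Q|\cog,p_j=1|\cmax$ and $P|\cog|\cmax$ have $(1+\epsilon)$-approximation algorithms whose running time is $n^{O(\log^4n)}$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
On identical machines, round each $p_j$ up to a multiple of $\epsilon\max_lp_l/n$ and rescale. This costs a factor of at most $1+\epsilon$, which is absorbed by starting with a smaller $\epsilon$. So it suffices to treat uniform machines with $p(J)$ polynomial in $n$.

A \emph{region} $(v,w)$ is the set $J_v\setminus J_w$, where $w$ is a proper descendant of $v$ in the cotree, or $w=\bot$ and $J_\bot=\emptyset$. Each job of the region is adjacent to all of $J_w$ or to none of it. Call an independent subset of the region \emph{open} if it has no neighbor in $J_w$. Regions are decomposed in two ways.
\begin{itemize}
\item Let $x$ lie strictly between $v$ and $w$, or anywhere strictly below $v$ if $w=\bot$. Then $(v,w)$ splits into $(v,x)$ and $(x,w)$. Nonempty independent sets of these two regions can be merged exactly when the first is open. Whether a set is open in $(v,w)$ is determined by whether its parts are open.
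\item Let $w$ be a child of $v$, with sibling $w'$. Then $(v,w)$ has the same jobs as $(w',\bot)$. Its nonempty independent sets are open exactly when $v$ is a union node.
\end{itemize}

These steps reduce $(\rho,\bot)$ to single jobs in depth $h=O(\log n)$. Indeed, a region $(v,\bot)$ with $r\ge2$ jobs has a split into parts with at most $2r/3$ jobs each. Any other region consists of the subtrees hanging off the path from $v$ to $w$. Choose one of them so that those above it and those below it each hold at most half of the jobs. Three steps isolate this subtree as a region of the first kind.

Let $\delta=\epsilon/(2h+2)$. We give \emph{nominal sizes} to independent sets. A single job gets $p_j$, and a merged set gets the sum of the nominal sizes of its two parts, in both cases rounded up to a power of $1+\delta$. A nominal size is at least the true size and at most $(1+\delta)^{h+1}\le1+\epsilon$ times the true size. There are $O(\log^2n)$ possible nominal sizes.

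The \emph{profile} of a partition of a region into independent sets records how many sets there are of each nominal size and status, open or not. Going up the decomposition, we store one partition for every attainable profile. At a split we try all pairs of stored partitions and, for each pair of kinds of sets, all numbers of merges. This gives $n^{O(\log^4n)}$ possibilities. The resulting profile depends only on the two profiles and on these numbers, so all attainable profiles are found.

At the root, for each profile with at most $m$ sets, assign larger nominal sizes to faster machines, and return the best schedule. The profile of an optimal schedule is among those tried, and it gives makespan at most $1+\epsilon$ times the optimum.
\end{proof}

\end{document}
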